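# Reversing the Tours: A Short Proof of the Consistency of Sequential Stratified Regeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ripple estimator of Teixeira, Kakodkar, Dias, Meira and Ribeiro approximates a sum over the edges of a graph by sampling random walk tours in a sequence of strata. Their main theorem states that it converges almost surely to that sum. We give a short proof of the theorem under the same hypotheses. The estimator assigns a weight to each oriented edge, and these weights solve a triangular linear system up to sampling noise. Reading a walk backwards shows that the noiseless system is solved by the all-ones vector, and the strong law of large numbers removes the noise. The proof needs no stationary distribution, ergodic theorem, renewal theory or Kac formula. It also shows that Ripple is exactly unbiased for every fixed choice of tour counts.

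**Keywords:** Markov Chain Monte Carlo, Random Walk, Regenerative Sampling, Stratification, Path Reversal

## 1 Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple undirected graph, and let $f\colon\mathcal E\to\mathbb R$ satisfy $|f|\le B$. Writing $f(u,v)=f(v,u)$ for the value of $f$ on the edge $\{u,v\}$, the task is to estimate

$$\mu(\mathcal E)=\sum_{\{u,v\}\in\mathcal E}f(u,v)\tag{1}$$

when the graph can only be explored through neighborhood queries. For $\mathcal J\subseteq\mathcal E$, we write $\mu(\mathcal J)$ for the same sum over $\mathcal J$.

Teixeira et al. (2020) introduced Ripple for this task. It divides the graph into ordered strata and samples random walk tours in each. Both the starting distribution and the scale factor in a stratum are estimated from the tours of earlier strata, so errors are handed on from one stratum to the next. Their main result, Theorem 1, says that the estimate is nevertheless consistent.

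**Contributions.** We prove that theorem from one lemma and one matrix identity. The idea is to multiply the scale factor by the starting distribution and follow only the product. The conditional mean of a stratum's output is linear in this product. The total error is therefore exactly a sum of one term per stratum, and each term vanishes as its own tour count grows.

Section 3 states the result, and Appendix B contains the whole proof. Section 4 gives three by-products that the proof does not need: exact unbiasedness, convergence when all tour counts grow together, and a sharper form of the conditional bias bound of Teixeira et al.

## 2 Background and Prior Work

The proof of consistency uses two standard facts. Appendix A lists the notation.

**(F1)** Averages of i.i.d. integrable random variables converge almost surely to their mean.

**(F2)** Simple random walk on a finite connected multigraph reaches any given vertex almost surely, and the hitting time has finite moments of all orders. Indeed, if there are $n$ vertices, then from every position the chance of arriving within $n$ steps is at least some fixed positive number.

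### 2.1 The Ripple Estimator

We restate the construction in Definitions 4–9 of Teixeira et al. (2020).

**Definition 1 (Stratification).** Given $\rho\colon\mathcal V\to\{1,\dots,R\}$, let $\mathcal I_r=\rho^{-1}(r)$, and let $\mathcal J_r$ be the set of edges $\{u,v\}$ with $\min(\rho(u),\rho(v))=r$. For $r\ge2$, the multigraph $\mathcal G_r$ consists of $\mathcal I_r$, the edges that meet $\mathcal I_r$, and their endpoints, with $\mathcal I_1\cup\dots\cup\mathcal I_{r-1}$ merged into a single *supernode* $\zeta_r$. Parallel edges at $\zeta_r$ are kept, and $d_r(\cdot)$ denotes degree in $\mathcal G_r$. The stratification is *ergodicity-preserving* (an EPS) if every $\mathcal G_r$ is connected.

The edges of $\mathcal G_r$ that avoid $\zeta_r$ are exactly those of $\mathcal J_r$.

**Definition 2 (Tour).** A tour $\mathbf X=(X_1,\dots,X_{|\mathbf X|})$ in $\mathcal G_r$ has $X_1=\zeta_r$, and its *start* $X_2$ is a neighbor of $\zeta_r$. From $X_2$ it follows simple random walk on $\mathcal G_r$ until its first return $X_{|\mathbf X|+1}=\zeta_r$.

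**Definition 3 (Ripple).** Fix tour counts $m_2,\dots,m_R\ge1$. For $r=2,\dots,R$ in turn, the degree estimate $\hat d_r$ and the list of tours $\mathcal T_r$ are produced as follows.

1. Let $U_{1,r}$ be the multiset of endpoints in $\mathcal I_r$ of the edges between $\mathcal I_1$ and $\mathcal I_r$, and put $\hat\beta_{1,r}=|U_{1,r}|$.
2. For $2\le q<r$, let $U_{q,r}$ be the multiset of visits to $\mathcal I_r$ by the tours in $\mathcal T_q$, and put $\hat\beta_{q,r}=\hat d_q|U_{q,r}|/m_q$.
3. Put $\hat d_r=\sum_{q<r}\hat\beta_{q,r}$. If $\hat d_r=0$, the stratum is skipped and $\mathcal T_r$ is empty.
4. Otherwise $\mathcal T_r$ consists of $m_r$ tours in $\mathcal G_r$, independent given the earlier tours. Each start is drawn by choosing $q$ with probability $\hat\beta_{q,r}/\hat d_r$ and then a uniform element of $U_{q,r}$.

The estimate is

$$\hat\mu=\mu(\mathcal J_1)+\sum_{r=2}^R\hat\mu_r,\qquad \hat\mu_r=\frac{\hat d_r}{2m_r}\sum_{\mathbf X\in\mathcal T_r}\sum_{j=2}^{|\mathbf X|-1}f(X_j,X_{j+1}).\tag{2}$$

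We write $\mathcal T_{<r}=(\mathcal T_2,\dots,\mathcal T_{r-1})$. As usual, letting $m_r\to\infty$ means appending tours to $\mathcal T_r$ while $\mathcal T_{<r}$ stays fixed. We assume nothing about how the tours of later strata are coupled for different values of $m_r$.

### 2.2 The Existing Proof

The only earlier proof we know is the original one, in Appendices B and C of Teixeira et al. (2020). It identifies the stationary distribution (their Proposition 5) and concatenates tours into one trajectory (Proposition 6). It then applies the renewal–reward theorem, the ergodic theorem and Kac's formula (Lemma 1), and transfers the result to a stratum whose supernode is known exactly (Propositions 7 and 8). Finally, a strong induction establishes three limits together, for the $\hat\beta_{q,r}$, the multisets $U_{q,r}$ and the law of the tours (Proposition 9).

That induction inserts the exact supernode values before letting $m_r$ grow. In the stated theorem, however, the limit in $m_r$ is taken while the earlier counts are still finite and the supernode estimates are still inexact. The argument below handles the stated order directly.

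## 3 Consistency through Arc Weights

An *arc* is an edge with an orientation. Let $A_r$ be the set of arcs obtained by orienting each edge of $\mathcal J_r$ in both ways. For $a\in A_r$, let $N_a(\mathbf X)$ be the number of steps that a tour $\mathbf X$ in $\mathcal G_r$ takes along $a$.

### 3.1 Reversing a Tour

**Definition 4 (Transfer Matrix).** An *entrance* to stratum $r$ is an arc $e=(w,x)$ with $\rho(w)<\rho(x)=r$. The entrances to stratum $r$ form a set $D_r\subseteq A_1\cup\dots\cup A_{r-1}$, in one-to-one correspondence with the edges of $\mathcal G_r$ at $\zeta_r$. Define a square matrix $K$, indexed by all arcs, by

$$K(e,a)=\mathbb E[N_a(\mathbf X)]\qquad\text{for }r\ge2,\ e=(w,x)\in D_r,\ a\in A_r,$$

where $\mathbf X$ is a tour in $\mathcal G_r$ with start $x$. All other entries are zero.

**Lemma 1 (Column Sums).** *Under an EPS, $\sum_{e\in D_r}K(e,a)=1$ for every $r\ge2$ and $a\in A_r$.*

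### 3.2 A Triangular Recursion

**Definition 5 (Arc Weights).** Put $W(a)=1$ for $a\in A_1$, and

$$W(a)=\frac{\hat d_r}{m_r}\sum_{\mathbf X\in\mathcal T_r}N_a(\mathbf X)\qquad\text{for }a\in A_r,\ r\ge2.$$

View $W$ and the all-ones vector $\mathbf 1$ as rows, and $f$ as a column, all indexed by arcs. Then (2) and (1) read

$$\hat\mu=\tfrac12Wf,\qquad \mu(\mathcal E)=\tfrac12\mathbf 1f.\tag{3}$$

We will see that, given $\mathcal T_{<r}$, each weight $W(a)$ in stratum $r$ is an i.i.d. average with mean $(WK)(a)$. By Lemma 1, this mean is a fixed convex combination of earlier weights. Since the first weights equal $1$, this leads to the main theorem.

**Theorem 1 (Teixeira et al., 2020, Theorem 1).** *Under an EPS, almost surely each of the successive limits below exists, and*

$$\lim_{m_2\to\infty}\cdots\lim_{m_R\to\infty}\hat\mu=\mu(\mathcal E).$$

## 4 Applying the Recursion to Finite Samples

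Throughout this section the stratification is an EPS. The proofs are in Appendix C.

**Proposition 1 (Unbiasedness).** *For all $m_2,\dots,m_R\ge1$, we have $\mathbb E\hat\mu_r=\mu(\mathcal J_r)$ for each $r\ge2$, and hence $\mathbb E\hat\mu=\mu(\mathcal E)$.*

**Proposition 2 (Joint Limit).** *There is a constant $C$, depending only on $\mathcal G$, $\rho$ and $f$, such that*

$$\mathbb E\big[(\hat\mu-\mu(\mathcal E))^4\big]\le C\sum_{r=2}^Rm_r^{-2}.$$

*In particular, $\hat\mu\to\mu(\mathcal E)$ almost surely along any sequence of runs whose $n$th run has $\min_r m_r\ge n$, however the runs are coupled.*

Teixeira et al. bound the bias of a stratum *conditional on the earlier tours*. That bias is real, although by Proposition 1 it averages to zero. Lemma 1 also gives a short route to their bound.

Fix $r\ge2$ with $\mathcal I_r\neq\emptyset$. Let $p$ be the law of one simple random walk step from $\zeta_r$, and let $\hat p$ be the law of the start given $\mathcal T_{<r}$, with $\hat p=p$ if $\hat d_r=0$. Put

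$$\lambda=\frac{\hat d_r}{d_r(\zeta_r)},\qquad \nu=\Big(\sum_{x\,:\,p(x)>0}\frac{(\hat p(x)-p(x))^2}{p(x)}\Big)^{1/2}.$$

Their Definition 13 omits this square root, but their proof uses it. Let $\mathcal E_r$ be the edge multiset of $\mathcal G_r$, and let $\gamma>0$ be one minus the second largest eigenvalue of simple random walk on $\mathcal G_r$.

**Theorem 2 (Conditional Bias).** *With this notation,*

$$\big|\mathbb E[\hat\mu_r\mid\mathcal T_{<r}]-\mu(\mathcal J_r)\big|\le\sqrt{\lambda^2\nu^2+(1-\lambda)^2}\;\frac{B|\mathcal E_r|}{\sqrt\gamma}.$$

Since $\gamma$ is at least the absolute spectral gap $\delta_r$, this implies the bound $(\lambda\nu+|1-\lambda|)\sqrt3B|\mathcal E_r|/\sqrt{\delta_r}$ of their Theorem 2. It removes the factor $\sqrt3$ and the assumption of aperiodicity.

Like the original theorems, these results concern the estimator of Definition 3 with prescribed tour counts. They do not cover the finite reservoirs or the data-dependent stopping rule of the subgraph counting implementation.

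## 5 Related Work

*Random walk tours.* Avrachenkov et al. (2016) introduced the supernode tour estimator that Ripple extends, and proved it unbiased. This is the case $R=2$. Lemma 1 is a classical fact, equivalent to the statement that an excursion from a vertex of degree $d$ crosses each arc $1/d$ times on average. Our proof of it is the standard path reversal behind the symmetry of the Green function. See Aldous and Fill (2002, Chapters 2–3) and Lyons and Peres (2016, Chapter 2).

*Splitting and stratified sampling.* Passing unbiased weights from level to level goes back at least to the tree size estimator of Knuth (1975) and its stratified version by Chen (1992). We borrow from Feynman–Kac particle methods the device of following unnormalized measures and writing the error as a sum of propagated local errors (Del Moral, 2004, Chapter 7). Bréhier et al. (2016) prove unbiasedness for a broad class of splitting algorithms, and Dinner et al. (2018) describe stratified trajectories by affine flux equations. We use no theorem from these works. Our contribution is to observe that Ripple has this linear structure on arcs, and that together with Lemma 1 it proves consistency.

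## 6 Conclusions

In terms of arc weights, Ripple is forward substitution, with sampling noise, in a triangular system whose solution is the all-ones vector. Consistency follows from path reversal and the strong law, and unbiasedness follows by taking expectations in the same system.

## References

Aldous D, Fill JA (2002) *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

Avrachenkov K, Ribeiro B, Sreedharan JK (2016) Inference in OSNs via lightweight partial crawls. *Proc. ACM SIGMETRICS*. Preprint version: arXiv:1510.05407.

Bréhier CE, Gazeau M, Goudenège L, Lelièvre T, Rousset M (2016) Unbiasedness of some generalized adaptive multilevel splitting algorithms. *Ann. Appl. Probab.* 26. arXiv:1505.02674.

Chen PC (1992) Heuristic sampling: a method for predicting the performance of tree searching programs. *SIAM J. Comput.* 21.

Del Moral P (2004) *Feynman–Kac Formulae*. Springer.

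Dinner AR, Mattingly JC, Tempkin JOB, Van Koten B, Weare J (2018) Trajectory stratification of stochastic dynamics. *SIAM Review* 60. arXiv:1610.09426.

Knuth DE (1975) Estimating the efficiency of backtrack programs. *Math. Comp.* 29.

Levin DA, Peres Y (2017) *Markov Chains and Mixing Times*, 2nd edn. American Mathematical Society.

Lyons R, Peres Y (2016) *Probability on Trees and Networks*. Cambridge University Press.

Teixeira CHC, Kakodkar M, Dias V, Meira Jr. W, Ribeiro B (2020) Sequential stratified regeneration: MCMC for large state spaces with an application to subgraph count estimation. arXiv:2012.03879.

## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $\mathcal I_r,\ \mathcal J_r,\ A_r$ | Vertices, edges and arcs of stratum $r$ |
| $\mathcal G_r,\ \zeta_r,\ d_r(\cdot)$ | Graph stratum, its supernode and its degrees |
| $D_r$ | Arcs entering $\mathcal I_r$ from earlier strata |
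| $\mathcal T_r,\ m_r,\ \hat d_r$ | Tours, tour count and estimated supernode degree |
| $N_a(\mathbf X)$ | Number of steps of $\mathbf X$ along the arc $a$ |
| $K,\ W$ | Transfer matrix (deterministic) and arc weights (random) |

## Appendix B Proofs for Section 3

### B.1 Proof of Lemma 1

*Proof.* Let $a=(u,v)\in A_r$ and $e=(w,x)\in D_r$. In a tour with start $x$, each step along $a$ is preceded by a walk $x=x_1,\dots,x_k=u$ in $\mathcal G_r$ that avoids $\zeta_r$, with $k\ge1$. Summing over all such walks gives

$$K(e,a)=\sum_{x=x_1,\dots,x_k=u}\ \prod_{i=1}^k\frac1{d_r(x_i)},$$

where the last factor is the probability of the step from $u$ to $v$.

Read backwards, the same product is the probability that a walk started at $u$ follows $x_k,\dots,x_1$ and then enters $\zeta_r$ by the edge corresponding to $e$. So $K(e,a)$ is the probability that the walk from $u$ first reaches $\zeta_r$ by that edge. By (F2), these probabilities sum to $1$ over $e\in D_r$. ∎

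### B.2 Proof of Theorem 1

*Proof (One Stratum).* Fix $r\ge2$ and $m_2,\dots,m_{r-1}$. Condition on $\mathcal T_{<r}$, which takes countably many values.

Each element of $U_{1,r}$ records an entrance to stratum $r$. So does each element of $U_{q,r}$ with $q\ge2$, because a tour in $\mathcal G_q$ can arrive in $\mathcal I_r$ only by a step from $\mathcal I_q$. Give each element of $U_{q,r}$ mass $1$ if $q=1$, and mass $\hat d_q/m_q$ otherwise. Then $U_{q,r}$ has total mass $\hat\beta_{q,r}$, so Definition 3 selects an element with probability proportional to its mass. The elements that record a given $e\in D_r$ have total mass $W(e)$.

Thus $\hat d_r=\sum_{e\in D_r}W(e)$. If $\hat d_r>0$, each tour picks an entrance $e=(w,x)$ with probability $W(e)/\hat d_r$ and starts at $x$. For $a\in A_r$, the weight $W(a)$ is then the average of $m_r$ i.i.d. nonnegative variables $\hat d_rN_a(\mathbf X)$, and

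$$\mathbb E[W(a)\mid\mathcal T_{<r}]=\sum_{e\in D_r}W(e)K(e,a)=(WK)(a).\tag{4}$$

This mean is finite by Lemma 1, so (F1) gives

$$\varepsilon(a):=W(a)-(WK)(a)\longrightarrow0\quad\text{almost surely as }m_r\to\infty.\tag{5}$$

If $\hat d_r=0$, then $W(a)=(WK)(a)=0$, and (4) and (5) hold trivially.

*Proof (All Strata).* Put $\varepsilon=0$ on $A_1$. Then

$$W-\mathbf 1=(W-\mathbf 1)K+\varepsilon.$$

On $A_1$ both sides vanish, and on the other arcs this is Lemma 1 combined with the definition of $\varepsilon$. Every nonzero entry of $K$ leads from some $A_q$ to some $A_r$ with $q<r$. Hence $K^R=0$, and $W-\mathbf 1=\varepsilon(\mathrm{Id}-K)^{-1}$. With the deterministic vector $h=\frac12(\mathrm{Id}-K)^{-1}f$, equation (3) becomes

$$\hat\mu=\mu(\mathcal E)+\sum_{r=2}^R\Delta_r,\qquad\text{where }\Delta_r=\sum_{a\in A_r}\varepsilon(a)h(a).\tag{6}$$

The term $\Delta_r$ does not depend on $m_{r+1},\dots,m_R$, and by (5) it tends to $0$ as $m_r\to\infty$. Almost surely this holds at once for all the countably many choices of $r$ and $m_2,\dots,m_{r-1}$. In (6), the limit $m_R\to\infty$ therefore deletes $\Delta_R$ and leaves the other terms unchanged. The limit $m_{R-1}\to\infty$ then deletes $\Delta_{R-1}$, and so on until only $\mu(\mathcal E)$ remains. ∎

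## Appendix C Proofs for Section 4

### C.1 Proof of Proposition 1

*Proof.* The weights are nonnegative, so (4) gives $\mathbb EW(a)=\sum_{e\in D_r}K(e,a)\,\mathbb EW(e)$ for $a\in A_r$, $r\ge2$. By Lemma 1 and induction on $r$, every weight has mean $1$. Hence $\mathbb E\hat\mu_r=\frac12\sum_{a\in A_r}f(a)=\mu(\mathcal J_r)$. ∎

### C.2 Proof of Proposition 2

*Proof.* By (F2), some $c<\infty$ bounds $\mathbb E|\mathbf X|^4$ for every stratum and every start. For $a\in A_r$ with $r\ge2$, the variables $Z=\hat d_rN_a(\mathbf X)$ averaged in $W(a)$ thus satisfy $\mathbb E[Z^4\mid\mathcal T_{<r}]\le c\,\hat d_r^{\,4}$. By convexity, $\mathbb E[W(a)^4]\le c\,\mathbb E[\hat d_r^{\,4}]$. Since $\hat d_r$ is a sum of $|D_r|$ earlier weights, induction on $r$ bounds $\mathbb E[\hat d_r^{\,4}]$ independently of the tour counts.

The average of $m$ independent copies of a centered variable $Y$ has fourth moment

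$$\frac{m\,\mathbb E[Y^4]+3m(m-1)\,\mathbb E[Y^2]^2}{m^4}\le\frac{3\,\mathbb E[Y^4]}{m^2}.$$

Centering multiplies a fourth moment by at most $16$. Applying these two bounds given $\mathcal T_{<r}$ yields $\mathbb E[\varepsilon(a)^4]\le48c\,\mathbb E[\hat d_r^{\,4}]/m_r^2$.

By (6), $\hat\mu-\mu(\mathcal E)$ is a fixed linear combination of the $\varepsilon(a)$, which proves the inequality. Almost sure convergence follows from Markov's inequality and the Borel–Cantelli lemma, since $\sum_n n^{-2}<\infty$. ∎

### C.3 Proof of Theorem 2

*Proof.* Write $d=d_r(\zeta_r)$. For a walk in $\mathcal G_r$ started at $x$ and stopped at $\zeta_r$, let $H(x)$ be the expected number of steps. Let $g(x)$ be the expected sum of $f$ over the steps that avoid $\zeta_r$. Then $|g|\le BH$, and $H$ is finite by (F2). Exactly $d\,p(x)$ entrances end at $x$, so Lemma 1 and (2) give, respectively,

$$\mu(\mathcal J_r)=\frac d2\sum_xp(x)g(x),\qquad \mathbb E[\hat\mu_r\mid\mathcal T_{<r}]=\frac{\lambda d}2\sum_x\hat p(x)g(x).$$

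These sums run over the neighbors of $\zeta_r$. Since $\sum_x(\lambda\hat p(x)-p(x))^2/p(x)=\lambda^2\nu^2+(1-\lambda)^2$, the Cauchy–Schwarz inequality yields

$$\big|\mathbb E[\hat\mu_r\mid\mathcal T_{<r}]-\mu(\mathcal J_r)\big|\le\frac{Bd}2\sqrt{\lambda^2\nu^2+(1-\lambda)^2}\,\Big(\sum_xp(x)H(x)^2\Big)^{1/2}.\tag{7}$$

Put

$$Q=\sum_{\{u,v\}\in\mathcal E_r}(H(u)-H(v))^2,\qquad \bar H=\frac1{2|\mathcal E_r|}\sum_ud_r(u)H(u).$$

As $H(\zeta_r)=0$, the edges at $\zeta_r$ alone show that $Q\ge d\sum_xp(x)H(x)^2$. For $u\ne\zeta_r$, conditioning on the first step gives $\sum_{v\sim u}(H(u)-H(v))=d_r(u)$, with neighbors counted with multiplicity. Multiplying by $H(u)$ and summing over $u$ gives $Q=2|\mathcal E_r|\bar H$.

The variational characterization of $\gamma$ (Levin and Peres, 2017, Chapter 13) states that $Q\ge\gamma\sum_ud_r(u)(H(u)-\bar H)^2$ for every real function $H$ on the vertices of $\mathcal G_r$. Keeping only the term $u=\zeta_r$, we obtain

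$$Q\ge\gamma d\bar H^2=\frac{\gamma d\,Q^2}{4|\mathcal E_r|^2}.$$

Therefore $\sum_xp(x)H(x)^2\le Q/d\le4|\mathcal E_r|^2/(\gamma d^2)$. Substituting this into (7) proves the theorem. ∎
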